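\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bs}{\boldsymbol}

\begin{document}
\title{Sharp Concentration and Finite-Length Scaling of Node-Based Verification-Based Algorithms in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately density evolution describes the node-based verification-based (NB-VB) recovery algorithms LM and SBB over random biregular sensing graphs with degrees at least three. The concentration theorem of Eftekhari, Heidarzadeh, Banihashemi and Lambadaris concerns a fixed number $\ell$ of iterations, and its method gives constants exponential in $\ell$. We prove a sub-Gaussian bound with a constant of order $\ell^6$, uniformly in the signal density, and show that this order is optimal. For signal dimension $n$, density evolution is thus accurate at all densities if and only if $\ell=o(n^{1/6})$. At any density other than the success threshold, the constant does not depend on $\ell$. We also analyze the critical window, where concentration fails. There, the probability of exact recovery, with a limited or unlimited number of iterations, obeys a Gaussian scaling law whose parameters we give in closed form. No stability or non-degeneracy hypothesis is needed: we prove that the critical point is unique and non-degenerate for all degrees.
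\end{abstract}

\section{Introduction}
In noiseless compressed sensing, a sparse signal $\bs v\in\mathbb R^n$ has to be recovered from $m$ measurements $\bs{Gv}$. When the sensing matrix $\bs G$ is sparse, it can be viewed as a bipartite \emph{sensing graph}, and recovery can be carried out by passing messages over this graph.

\emph{Verification-based} (VB) algorithms are among the simplest decoders of this kind. They originate in coding over large alphabets \cite{LM05} and were brought to compressed sensing in \cite{SBB06,ZP12}. They come in a \emph{message-based} form and in a \emph{node-based} (NB) form. The latter is at least as powerful, but its messages are not extrinsic \cite{ZP11}.

These algorithms are usually compared through their \emph{success threshold} $\alpha^*$. It is computed by density evolution, in which $n$ tends to infinity before the number of iterations does. A decoder working near the threshold, however, has a finite $n$ and needs many iterations. In this paper, we find for how many iterations the prediction remains valid, and what replaces it afterwards.

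\section{Previous Works and Motivation}
Zhang and Pfister \cite{ZP11} analyzed NB-VB algorithms by differential equations. Eftekhari et al. \cite{EHBL11,EHBL12} developed a density evolution analysis and justified it as follows. Let $\beta^{(\ell)}$ be the fraction of unverified messages at iteration $\ell$, and $\alpha^{(\ell)}$ its cycle-free counterpart. By \cite[Theorem 1]{EHBL11}, there are constants $\mu_\ell,\eta_\ell$ such that
\begin{equation}\label{old}
\Pr\big[|\beta^{(\ell)}-\alpha^{(\ell)}|>\epsilon\big]\le 2e^{-\epsilon^2n/\mu_\ell}\qquad\text{for } n>2\eta_\ell/\epsilon .
\end{equation}
The method is that of \cite{RU01}. Its constants are governed by the size of the decoding neighborhood, so it is informative only for $\ell=O(\log n)$.

For unboundedly many iterations, Korada and Urbanke \cite{KU11} studied the exchange of the two limits for LDPC decoders below the threshold. Cooley, Lee and Ravelomanana \cite{CLR21} proved that finite-alphabet message passing on multi-type random graphs essentially stops after boundedly many rounds, provided that its limit is stable. Neither result covers the vicinity of the threshold. There, a Gaussian scaling law was proved for the erasure channel by Amraoui et al. \cite{AMRU09}, who conjectured such laws for other decoders. Closed forms for the erasure variance appear in \cite{AMU07,NKS10}, and a refined law for hypergraph cores in \cite{DM08}. The slow passage of a recursion through a near-tangency is classical \cite{PM80}, and was used for parallel peeling in \cite{JMT14}. These results do not apply to VB algorithms. Here two peeling processes, on the zero and on the non-zero elements, feed each other, and the SBB algorithm also combines information from two checks.

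In this paper, we show that $\mu_\ell$ in \eqref{old} can be taken of order $\min\{\ell^6,|\alpha-\alpha^*|^{-3}\}$ at density $\alpha$, with no condition on $n$, and that the exponent $6$ is optimal (Theorem~\ref{T1}). We then prove the scaling law for both algorithms (Theorem~\ref{T2}). We expose the graph gradually, as in \cite{LMSS01,JL07}, and the form of the scaling law is modeled on \cite{AMRU09}. The main new tool is a family of state parameters that the decoder conserves up to a martingale error. They show that the actual decoder obeys a scalar recursion with an error of order $n^{-1/2}$, at all iterations simultaneously.

\section{Background}
\subsection{Ensembles of Sensing Graphs and Inputs}
Fix $d_v,d_c\ge3$, and put $q=d_v-1$, $r=d_c-1$ and $N=nd_v=md_c$. The sensing graph is uniform among the simple bipartite graphs with $n$ variable nodes of degree $d_v$ and $m$ check nodes of degree $d_c$. We consider only those $n$ for which such graphs exist. The edge weights are i.i.d.\ with a continuous distribution. The signal elements are i.i.d., and each is non-zero with probability $\alpha$. The actual fraction of non-zero elements is $\hat\alpha$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the degrees, and $(i)_k$ is the falling factorial.

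We generate the graph by a uniform matching of the $N$ variable sockets with the $N$ check sockets, conditioned on having no parallel edges.

\begin{fact}[\cite{M84}]\label{F1}
For bounded degrees $(d_u)$ and $(d'_w)$ on the two sides, with common sum $H\to\infty$, a uniform matching of sockets has no parallel edges with probability $\exp\big(-\sum_u(d_u)_2\sum_w(d'_w)_2/(2H^2)\big)+o(1)$.
\end{fact}

The conditioning thus increases probabilities by at most a constant factor. We work with the unconditioned matching, and return to this point in Appendix~\ref{AppB}, where a limit distribution is needed.

\subsection{VB Algorithms and Verification Rules}
We use the algorithms and the schedule of \cite{EHBL11,EHBL12}. Verified elements are subtracted from the measurements and removed from the graph. The rules are:
\begin{itemize}
\item ZCN: a check of value zero verifies its neighbors as zero.
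\item DOCN: a check of degree one verifies its neighbor.
\item ECN: a variable node is verified when two of its checks, divided by the edge weights, have equal values.
\end{itemize}
SBB uses all three rules, and LM omits ECN. Iteration $0$ is a round of ZCN. Every later iteration is a round of DOCN and ECN, followed by a round of ZCN.

Let $\K^{(\ell)}$ and $\Delta^{(\ell)}$ be the sets of non-zero and zero variable nodes that are unverified after iteration $\ell$. Thus $\beta^{(\ell)}=(|\K^{(\ell)}|+|\Delta^{(\ell)}|)/n$. Continuous weights almost surely produce no accidental equalities, which gives the following description (cf.\ \cite[Theorem 2]{EHBL11}).
\begin{itemize}
\item A zero node is in $\Delta^{(\ell)}$ if and only if all its checks are adjacent to $\K^{(\ell)}$.
\item A node of $\K^{(\ell)}$ is verified in iteration $\ell+1$ if and only if one of its checks has a single edge to $\K^{(\ell)}\cup\Delta^{(\ell)}$ or, for SBB, two of its checks each have a single edge to $\K^{(\ell)}$.
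\end{itemize}
We take this as the definition when there are parallel edges. The end of the recovery is handled by the usual expansion argument \cite{SS96}.

\begin{fact}\label{F2}
There is $\omega>0$ such that, with probability tending to one, $\beta^{(\ell)}\le\omega$ implies $\beta^{(\ell+1)}\le(1-\frac1{2d_v})\beta^{(\ell)}$ for all $\ell$.
\end{fact}
\begin{proof}
The probability that some $s$ variable nodes have at most $h=\lfloor(d_v/2+1/4)s\rfloor$ neighbors is at most $\binom ns\binom mh(h/m)^{d_vs}\le[O(1)(s/n)^{1/4}]^s$. For small $\omega$, the sum over $1\le s\le\omega n$ tends to zero. A set with more neighbors has at least $s/2$ checks of degree one.
\end{proof}

We treat SBB first. The changes for LM are given in Section~\ref{LM}.

\section{Edge-Exposure Interpretation of VB Recovery Algorithms}
\subsection{Definitions and Setup}
We first reveal the support of the signal. In an \emph{initial step}, we then reveal which check sockets are matched to the support. This divides the edges into a \emph{non-zero pool} and a \emph{zero pool}. An edge leaves its pool when it is \emph{exposed}, and the current pool sizes are $H$ and $H'$. A check has \emph{type} $(i,j)$ if it has $i$ sockets in the non-zero pool and $j$ in the zero pool.

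When we expose a set of sockets, the sockets matched to them are said to be \emph{hit}. A variable node is \emph{fresh} until one of its sockets is hit. An unverified non-zero node that has been hit exactly once forms a \emph{pair} with the check that hit it. Fresh nodes, pairs and unpaired checks are called \emph{units}.

\subsection{Recovery Algorithms Based on Edge Exposure}
Cycle $\ell=0,1,\dots$ consists of four steps.
\begin{itemize}
\item $C$-step: expose the remaining sockets of the unpaired checks with $i=0$. The zero nodes that are hit are verified.
\item $Z$-step: expose the remaining sockets of these zero nodes.
\item $A$-step: expose the non-zero socket of each check with $i=1$, and form the new pairs. Verify the nodes that have now been hit at least twice in total, and the nodes of pairs with $j=0$. Their pairs are dissolved.
\item $X$-step: expose the remaining sockets of these non-zero nodes.
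\end{itemize}
An $A$-step reveals the individual edges, while the other steps reveal only the set of sockets hit. Given the past, the hits are uniformly placed in the pool. By induction, the unverified nodes after cycle $\ell$ are exactly $\Delta^{(\ell)}\cup\K^{(\ell+1)}$.

We keep four \emph{clocks}, with initial values $X=\hat\alpha$, $Z=1-\hat\alpha$ and $A=C=1$. Each step multiplies the clock of the same name by the fraction $\rho$ of its pool that remains, with $\rho=1$ for an empty pool. Hence, at all times,
\[
H=NXA,\qquad H'=NZC .
\]
Let $X_\ell,A_\ell,Z_\ell,C_\ell$ be the clocks just after the $A$-step of cycle $\ell$. We put $X_{-1}=C_{-1}=1$ and $Z_{-1}=1-\hat\alpha$.

\section{Asymptotic Analysis Framework}
\subsection{The Cycle-Free Case}
Let $\phi(x)=1-(1-x)_+^r$ and $p(x)=\alpha\phi(x)^q$. For $0\le x\le x'\le1$, define
\begin{equation}\label{DE}
\begin{gathered}
c=\phi(x)-(x-p(x'))_+\,\phi'(x'),\qquad z=(1-\alpha)c^q,\qquad a=\phi(x),\qquad b=\phi(x+z),\\
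F(x,x')=\alpha a^{q-1}[a+q(b-a)],\qquad k(x,x')=\alpha a^{q}[a+d_v(b-a)].
\end{gathered}
\end{equation}
These functions are Lipschitz and non-decreasing in $x$ and $x'$, and $x^2\le\phi(x)-x\phi'(x)\le c\le rx$. The sequence
\[
x_{-1}=1,\qquad x_0=\alpha,\qquad x_{\ell+1}=F(x_\ell,x_{\ell-1})
\]
is non-increasing. We set
\begin{equation}\label{al}
\alpha^{(\ell)}=k(x_{\ell-1},x_{\ell-2})+(zc)(x_\ell,x_{\ell-1}),
\end{equation}
where the first term is $\alpha$ for $\ell=0$. By Theorem~\ref{T1} below, this is the limit of $\beta^{(\ell)}$, so it agrees with the quantity in \eqref{old}. Let $f(x)=F(x,x)$, let $f_\alpha=\partial f/\partial\alpha$, and let $F_1,F_2$ be the partial derivatives of $F$. The next lemma is proved in Appendix~\ref{AppA}.

\begin{lemma}\label{L1}
There is $\alpha^*\in(0,1)$ such that the equation $f(x)=x$ has, in $(0,\alpha]$,
\begin{enumerate}
\item no solution if $\alpha<\alpha^*$;
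\item exactly one solution $x^*$ if $\alpha=\alpha^*$, at which $f'=1$, $f''<0$ and $f_\alpha>0$;
\item exactly two solutions if $\alpha^*<\alpha<1$, with $f'<1$ at the larger one.
\end{enumerate}
Near each solution, $F$ is smooth and $F_1,F_2>0$.
\end{lemma}

The sequence $x_\ell$ tends to the largest fixed point of $f$ in $[0,\alpha]$. Hence $\alpha^*$ is the success threshold.

\subsection{Concentration and Finite-Length Scaling}
\begin{theorem}\label{T1}
For SBB and for LM, there are $\mu,\epsilon_0>0$, depending only on $d_v$ and $d_c$, such that the following hold for all $n$ and all $\ell\ge1$.

(i) For all $\alpha\in[0,1]$ and $\epsilon>0$, with $\Lambda=\min\{\ell,|\alpha-\alpha^*|^{-1/2}\}$,
\[
\Pr\Big[\max_{j\le\ell}|\beta^{(j)}-\alpha^{(j)}|>\epsilon\Big]\le2\exp\Big(-\frac{\epsilon^2n}{\mu\Lambda^6}\Big).
\]

(ii) There are $\alpha$ and $j\le\ell$ such that
\[
\Pr\Big[|\beta^{(j)}-\alpha^{(j)}|\ge\epsilon_0\min\{1,\ell^3/\sqrt n\}\Big]\ge1/3 .
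\]
\end{theorem}

Combining the two parts, we obtain the exact order of the worst-case error of density evolution:
\[
\sup_\alpha\ \E\max_{j\le\ell}|\beta^{(j)}-\alpha^{(j)}|\asymp\min\{1,\ell^3/\sqrt n\}.
\]

To state the scaling law, evaluate all functions at $\alpha=\alpha^*$ and $x=x'=x^*$, and let
\begin{gather*}
\nu=\frac{qp\,\phi'(x+z)}{c},\qquad \lambda=q-1+\frac px\Big(1+\frac{q^2\nu z\phi'(x)}a\Big),\\
\chi(i,j)=(\lambda i+q\nu j)1_{i\ge2},\qquad \psi(j)=q(1_{j\ge1}+\nu j).
\end{gather*}
Let $I$ and $J$ count two disjoint outcomes, of probabilities $x$ and $z$, in $d_c$ independent trials. Put
\begin{gather}
Q=d_vpa-qd_v\nu^2zc-(1+\lambda)^2xa+\frac1{d_c}\E\Big[\chi(I,J)^2+\frac px\psi(J)^21_{I=1}\Big],\nonumber\\
B=\lambda xa+q\nu zc+qp(b-a),\nonumber\\
\sigma^2=\frac{Q-(d_c-d_v/q)B^2}{d_v(af_\alpha)^2},\qquad \kappa=\frac{2\pi^2(1+F_2)^2}{f_\alpha|f''|}.\label{par}
\end{gather}

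\begin{theorem}\label{T2}
We have $\sigma^2\ge\alpha^*(1-\alpha^*)$. Let $\alpha=\alpha^*-t/\sqrt n$ with $t\in\mathbb R$ fixed, and let $\ell/n^{1/4}\to\theta\in(0,\infty]$. The probability that SBB recovers the entire signal within $\ell$ iterations satisfies
\[
\Pr[\beta^{(\ell)}=0]\longrightarrow\Phi\Big(\frac{t-\kappa/\theta^2}{\sigma}\Big),
\]
where $\Phi$ is the standard normal distribution function. The same holds for LM, with the parameters of Section~\ref{LM}.
\end{theorem}

\subsection{State Parameters for the Analysis of the SBB Algorithm}
Let $U$ and $U'$ be the numbers of fresh non-zero and zero nodes. Writing $(i_u,j_u)$ for the type of the check in unit $u$, define
\[
S_{ij}=\sum_{u\text{ unpaired check}}(i_u)_i(j_u)_j,\qquad P_j=\sum_{u\text{ pair}}(j_u)_j,\qquad Y_j=P_j+\frac{d_vU}{H}S_{1j},
\]
with $0/0=0$. The \emph{state} $\bs s$ and its \emph{nominal value} $\bs s_\alpha$ are
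\[
\bs s=\Big(\frac{d_vU}{NA^{d_v}},\ \frac{d_vU'}{NC^{d_v}},\ \frac{S_{ij}}{NX^iZ^j},\ \frac{Y_j}{NA^qZ^j}\Big),\qquad
\bs s_\alpha=\big(\alpha,\ 1-\alpha,\ (r)_{i+j-1},\ \alpha(r)_j\big).
\]
Here $S_{ij}$ runs over $i\ge2$, $j\ge0$, $i+j\le d_c$, and $Y_j$ over $1\le j\le r$.

A step assigns \emph{marks} with prescribed frequencies to the sockets of a pool. The marks are ``missed'' and ``hit'', and in an $A$-step a hit also carries the value $j$ of its check. In the initial step, the marks are ``zero'' and ``non-zero''. The \emph{independent version} of a step draws the marks independently, with the same frequencies. The \emph{noise} $\xi$ of a statistic in a step is its new value minus its mean in the independent version. Define
\[
\delta=1/n+|\hat\alpha-\alpha|+N^{-1}\max\Big|\sum\xi\Big|,
\]
where the maximum is over all partial sums in time, and over the statistics $U,U',Y_j$ and $S_{ij}$ with $i\ge1$.

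\begin{lemma}\label{L2}
(a) $\Pr[\delta>u]\le Me^{-u^2n/M}$ for a constant $M$ and all $u>0$.

(b) After every step, each numerator in $\bs s$ equals its denominator times its nominal value, up to an error $O(\delta N)$.

(c) Fix $\eta>0$. Consider the steps that follow a given step, as long as they expose $O(\eta n)$ edges in total and the clocks stay bounded below. Uniformly over these steps, $\xi/N$ and the total change of $\bs s$ are $O_P(\sqrt{\eta/n})$.
\end{lemma}
\begin{proof}
In each step, the new value of each statistic is, up to a term known in advance, a sum over units of bounded functions of their marks. These functions are known before the step. For $Y_j$, this holds because the new value of $d_vU/H\le1$ is known in advance in $X$- and $Z$-steps, and the new value of $S_{1j}/H\le r!$ is known in advance in $A$-steps.

Suppose that a step has $h$ hits in a pool of size $H$. Couple sampling with and without replacement. The marks of a unit differ only if two of its draws collide and one of the draws involved is a hit, which has probability $O(h/H^2)$. So the conditional mean of $\xi$ is $O(h/H)$. Over the entire process, these means sum to $O(\sum_{i\le N}1/i)=O(\log n)$.

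Now reveal the hits one at a time. The Doob martingale of $\xi$ has bounded increments, since two choices of a hit can be coupled by a transposition of sockets. Concatenating all steps gives a martingale with at most $2N$ increments. The maximal Azuma inequality and Hoeffding's inequality for $\hat\alpha$ give (a). The bias $O(\log n/n)$ is absorbed by enlarging $M$.

Statement (b) holds after the initial step, where $Y_j=S_{1j}$. We claim that the independent version of any later step multiplies each numerator, in mean, by the same power of $\rho$ as its denominator. For $U$, $U'$ and $S_{ij}$ with $i\ge2$, this is the behavior of factorial moments under thinning; note that these $S_{ij}$ are unaffected by $A$- and $C$-steps. The statistic $Y_j$ is unaffected by a $C$-step and is multiplied by $\rho^j$ in a $Z$-step. In an $X$-step, the factors $\rho$ of $S_{1j}$ and $H$ cancel. In an $A$-step, let $R_j=\sum(j_u)_j$ over the exposed checks. The new mean of $Y_j$ is
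\[
\rho^qP_j+\rho^q\frac{d_vU}HR_j+\rho^q\frac{d_vU}H(S_{1j}-R_j)=\rho^qY_j ,
\]
where the first two terms come from the old and the new pairs. This proves the claim.

The error in (b) is therefore a sum of noises with monotone weights in $[0,1]$, plus a damped initial error. Summation by parts bounds it by $O(\delta N)$. For (c), apply the same summation by parts and the maximal inequality to the next $O(\eta n)$ increments.
\end{proof}

\begin{lemma}\label{L3}
Simultaneously for all $\ell\ge0$, with the functions evaluated at $(X_\ell,X_{\ell-1})$,
\[
X_{\ell+1}^2=F^2+O(\delta),\qquad |\K^{(\ell+1)}|/n=k+O(\delta),\qquad |\Delta^{(\ell)}|/n=zc+O(\delta).
\]
\end{lemma}
\begin{proof}
After an $A$-step, no check has $i=1$. Hence $S_{1j}=\sum_{i\ge2}(-1)^iS_{ij}/(i-1)!$, and Lemma~\ref{L2}(b) gives
\begin{equation}\label{S1}
S_{1j}/N=(r)_jX_\ell Z_\ell^j[1-(1-X_\ell)^{r-j}]+O(\delta).
\end{equation}
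At this time $H=S_{10}$ and $H'=d_vU'$, so
\begin{equation}\label{bal}
X_\ell A_\ell=X_\ell\phi(X_\ell)+O(\delta),\qquad |\Delta^{(\ell)}|/n=Z_\ell C_\ell=(1-\alpha)C_\ell^{d_v}+O(\delta).
\end{equation}
Call $\ell$ \emph{regular} if $X_\ell^2/\delta$ exceeds a large constant. Then $A_\ell=\phi(X_\ell)+O(\delta/X_\ell)\asymp X_\ell$. The definition of $Y_j$ and \eqref{S1} now give
\[
P_j/N=\alpha A_\ell^q(r)_jZ_\ell^j(1-X_\ell)^{r-j}+O(\delta).
\]
The number of pairs is $P=\sum_{j\ge1}(-1)^{j-1}P_j/j!$, and the $X$-step leaves $d_vU+qP$ edges in the pool. Thus, for regular $\ell$,
\begin{equation}\label{pairs}
\begin{gathered}
P/N=\alpha A_\ell^q[\phi(X_\ell+Z_\ell)-\phi(X_\ell)]+O(\delta),\\
X_{\ell+1}A_\ell=\alpha A_\ell^{d_v}+qP/N+O(\delta).
\end{gathered}
\end{equation}

Write $\tilde c_\ell,\tilde z_\ell$ for $c,z$ at $(X_\ell,X_{\ell-1})$, with $\tilde c_{-1}=1$ and $\tilde z_{-1}=1-\alpha$. Counting the zero sockets that the $C$-step of cycle $\ell$ leaves in the pool, we have
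\begin{equation}\label{Cexact}
NZ_{\ell-1}C_\ell=P_1+\sum_{i\ge1}(-1)^{i-1}S_{i1}/i!,
\end{equation}
where the right side is taken just before that step. Here $S_{11}$ is $X_\ell/X_{\ell-1}$ times its value in \eqref{S1} for cycle $\ell-1$, plus one noise term. If $\ell-1$ is regular, the right side divided by $N$ is therefore
\[
Z_{\ell-1}\big[\phi(X_\ell)-(X_\ell-p(X_{\ell-1}))\phi'(X_{\ell-1})\big]+O(\delta).
\]
Also, $X_\ell\ge p(X_{\ell-1})-O(\delta/X_{\ell-1})$ by \eqref{pairs}. Consequently,
\begin{equation}\label{Cerr}
Z_{\ell-1}|C_\ell-\tilde c_\ell|\lesssim\delta(1+Z_{\ell-1}/X_{\ell-1}).
\end{equation}
For $\ell=0$, this follows directly from \eqref{Cexact} and the initial step.

We claim that, for all $\ell\ge-1$,
\begin{equation}\label{Zerr}
|Z_\ell C_\ell-\tilde z_\ell\tilde c_\ell|+\tilde c_\ell|Z_\ell-\tilde z_\ell|\lesssim\delta .
\end{equation}
This is clear for $\ell=-1$. Suppose that it holds at $\ell-1$ with constant $M$, and that $\tilde z_{\ell-1}\tilde c_{\ell-1}\ge2M\delta$. If $M$ is large, then $\ell-1$ is regular and $Z_{\ell-1}\asymp\tilde z_{\ell-1}\lesssim X_{\ell-1}$. By \eqref{Cerr}, $|C_\ell-\tilde c_\ell|\lesssim\delta/\tilde z_{\ell-1}\le\tilde c_{\ell-1}$. Since $\tilde c_\ell\le\tilde c_{\ell-1}$, we get $(1-\alpha)|C_\ell^{d_v}-\tilde c_\ell^{d_v}|\lesssim\delta$. With \eqref{bal}, this bounds the first term of \eqref{Zerr}. The second term is at most the first plus $Z_{\ell-1}|C_\ell-\tilde c_\ell|$. The resulting constant does not depend on $M$, so the induction continues until $\tilde z_\ell\tilde c_\ell<2M\delta$. From then on, the non-increasing quantities $Z_\ell C_\ell$, $\tilde z_\ell\tilde c_\ell$ and $Z_\ell\tilde c_\ell$ are all $O(\delta)$. This proves \eqref{Zerr}, and with it the assertion on $\Delta^{(\ell)}$.

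For regular $\ell$, we have $A_\ell^q\lesssim X_\ell^2\le\tilde c_\ell$. Hence \eqref{Zerr} lets us replace $Z_\ell$ by $\tilde z_\ell$ in \eqref{pairs}. This gives $X_{\ell+1}=F+O(\delta/X_\ell)$ and $|\K^{(\ell+1)}|=U+P=n(k+O(\delta))$. As $X_{\ell+1}+F\lesssim X_\ell$, the other two assertions follow. If $\ell$ is not regular, then $X_{\ell+1}^2$, $F^2$, $k$ and $|\K^{(\ell+1)}|/N\le X_\ell A_\ell$ are all $O(\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}
\emph{Part (i).} The functions $F$, $k$ and $zc$ are $O(x^2)$, with gradients $O(x)$. Since $x\le x'$, the functions $F^2$, $k$ and $zc$ are Lipschitz in $(x^2,x'^2)$. In these coordinates, $F^2$ has Lipschitz constant below $1/2$ near the origin, in the maximum norm. By Lemmas~\ref{L2}(a) and \ref{L3}, it suffices to prove the deterministic bound
\begin{equation}\label{sens}
\max_{j\le\ell}|X_j^2-x_j^2|\lesssim\Lambda^3\delta .
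\end{equation}
Indeed, a constant prefactor in the tail bound is reduced to $2$ by enlarging $\mu$. We may assume that $\Lambda^3\delta$ is below a small constant. By compactness, we may also assume that $\alpha$ lies in a small neighborhood of a given $\alpha_0\in[0,1]$. Note that a bounded number of iterations turns an error $e$ into $O(e+\delta)$.

Let $\alpha_0\ne\alpha^*$. After a bounded number of iterations, both sequences are close to the limit of the recursion at $\alpha_0$. There the recursion has a Lipschitz constant less than one. This was shown above for the limit $0$. It follows from Lemma~\ref{L1} for $\alpha^*<\alpha_0<1$, and from $\phi'(1)=0$ for $\alpha_0=1$. Both sequences thus stay in that neighborhood, and their difference is always $O(\delta)$.

Let $\alpha_0=\alpha^*$. Put $\gamma=\alpha^*-\alpha$, $g=|f''(x^*)|/2$, $u_j=x_j-x^*$ and $d_j=x_j-x_{j+1}$. Fix a small $\eta$, and then take $|\gamma|$ small. The recursion enters the interval $|u|\le\eta$ in a bounded number of iterations. If it leaves this interval, it reaches the contracting neighborhood of $0$ in a bounded number of further iterations, because $x_{j+1}\le f(x_{j-1})$. So only the iterations inside the interval need attention. There,
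\begin{equation}\label{dj}
d_{j+1}=\bar F_1d_j+\bar F_2d_{j-1},\qquad d_{j-1}\lesssim d_j\asymp x_j-f(x_j)=(g+O(\eta))u_j^2+(f_\alpha+O(\eta))\gamma .
\end{equation}
The first relation is the mean value theorem, and gives $d_{j-1}\lesssim d_j$. The comparison with $x_j-f(x_j)$ follows from $0\le F(x_j,x_{j-1})-f(x_j)\lesssim d_{j-1}$.

Let $e_j=|X_j-x_j|$, and suppose that $e_j\le Rd_j$ and $e_{j-1}\le Rd_{j-1}$ with $R\le1$. The derivatives of $F$ between $(x_j,x_{j-1})$ and $(X_j,X_{j-1})$ are then at most $\bar F_i(1+O(d_j+d_{j-1}))$. Hence
\[
e_{j+1}\le R\,(1+O(d_j+d_{j-1}))\,d_{j+1}+O(\delta).
\]
Since $\sum d_j\le1$, induction gives
\begin{equation}\label{ratio}
e_j\lesssim\delta\,d_j\sum_{i\le j}1/d_i,
\end{equation}
as long as $\delta\sum_{i\le j}1/d_i$ is below a small constant. There are three cases.
\begin{enumerate}
\item While $u_j$ exceeds a large multiple of $|\gamma|^{1/2}$, we have $d_j\asymp u_j^2$, and thus $1/u_j\lesssim j$. This lasts at least until $j=\epsilon_1|\gamma|^{-1/2}$, for a constant $\epsilon_1>0$. If $\ell$ is in this range, then $\sum_{i\le\ell}1/d_i\lesssim\ell^3\asymp\Lambda^3$, and \eqref{ratio} applies.
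\item If $\ell$ is larger and $\gamma>0$, then $d_j\asymp u_j^2+\gamma$. The interval is crossed in $O(\gamma^{-1/2})$ iterations. Over these iterations $\sum1/d_i\lesssim\gamma^{-3/2}\asymp\Lambda^3$, and \eqref{ratio} applies again.
\item If $\ell$ is larger and $\gamma<0$, then $x_j$ stays above the larger fixed point, so $u_j\gtrsim|\gamma|^{1/2}\asymp1/\Lambda$. At $(x_j,x_{j-1})$, we have $F_1+F_2=1-2gu_j+O(u_j^2)$. As long as the errors are below a small multiple of $1/\Lambda$, they contract by a factor $1-\Omega(1/\Lambda)$. Induction gives $e_j\lesssim\Lambda\delta$, which maintains this condition.
\end{enumerate}
This proves \eqref{sens}.

\emph{Part (ii).} By part (i) and Fact~\ref{F2}, $\alpha^{(j)}<\omega$ implies $\alpha^{(j+1)}\le(1-\frac1{2d_v})\alpha^{(j)}$. In particular, $\alpha^{(j)}\ge\omega$ for all $j$ at density $\alpha^*$. Let $\bar\alpha_j$ be the largest density in $[0,\alpha^*]$ at which $\alpha^{(j)}\le\omega/2$. Equality holds there by continuity. The sequence $\bar\alpha_j$ is positive and non-decreasing, and the crossing time in case 2 gives $\alpha^*-\bar\alpha_j\lesssim(j+1)^{-2}$.

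Hence some $j\in(\ell/2,\ell]$ has $\bar\alpha_j-\bar\alpha_{j-1}\lesssim\ell^{-3}$. Across this interval of densities, $\alpha^{(j)}$ changes by at least $\omega/(4d_v)$. Divide the interval into $\lceil M\sqrt n/\ell^3\rceil$ equal parts, with $M$ a large constant. Across one of the parts, $\alpha^{(j)}$ changes by at least $2\epsilon_0\min\{1,\ell^3/\sqrt n\}$. By Pinsker's inequality, the signal distributions at the two endpoints of this part are within total variation $1/3$. If (ii) failed at both endpoints, two disjoint events would have probability above $2/3$ under the respective distributions, which is impossible. \hfill$\square$

\subsection{Proof of Theorem~\ref{T2}}
We apply Lemmas~\ref{L2}(b) and \ref{L3} with nominal density $\alpha^*$, so that still $\delta=O_P(n^{-1/2})$. After an $A$-step, consider the four counts $d_vU+qP$, $S_{10}$, $d_vU'$, and the number of zero sockets on pairs and on checks with $i\ge2$. By the inclusion-exclusion identities above, these counts divided by $N$ are smooth functions $h_1,\dots,h_4$ of the clocks $\bs w=(x,a,z,c)$ and the state. At $\bs s=\bs s_\alpha$,
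\begin{align*}
h_1&=\alpha a^q[a+q(\phi(x+z)-\phi(x))],& h_2&=x\phi(x),\\
h_3&=(1-\alpha)c^{d_v},& h_4&=z[\phi(x)-(x-\alpha a^q)\phi'(x)].
\end{align*}

Fix a small $\eta$, and choose $L$ with $x_{L-1}<x^*+\eta$. Let $\bs s_L$ be the state after the $A$-step of cycle $L$. As long as $X_\ell\ge x^*-\eta$, Lemma~\ref{L3} and \eqref{bal} show that only $O((\eta+\delta)n)$ further edges are exposed. So Lemma~\ref{L2}(c) applies. Solve successively $X_\ell A_\ell=h_2$, equation \eqref{Cexact}, $Z_\ell C_\ell=h_3$ and $X_{\ell+1}A_\ell=h_1$. The factor $Z_{\ell-1}$ cancels in \eqref{Cexact}, except in the noise term. For these $\ell>L$, we obtain
\begin{equation}\label{frozen}
X_{\ell+1}=\mathcal F(X_\ell,X_{\ell-1},\bs s_L)+O_P(\sqrt{\eta/n}),
\end{equation}
where $\mathcal F$ is smooth and $\mathcal F(\cdot,\cdot,\bs s_\alpha)=F$. On the diagonal, $\mathcal F(x,x,\bs s)=h_1/a$, where $a,z,c$ solve $h_2=xa$ and $h_3=h_4=zc$. Define
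\[
h=h_1+\lambda h_2+\nu h_3+q\nu h_4,\qquad \mathcal L=h-(1+\lambda)xa-d_v\nu zc .
\]
On these solutions, $\mathcal L=a(\mathcal F-x)$. The constants $\lambda$ and $\nu$ are chosen so that $\partial_a\mathcal L=\partial_z\mathcal L=\partial_c\mathcal L=0$ at the critical point $(\bs w^*,\bs s_{\alpha^*})$. The chain rule then gives, at this point,
\begin{equation}\label{stat}
\partial_x\mathcal L=a(f'-1)=0,\qquad \nabla_{\bs s}h=a\nabla_{\bs s}\mathcal F,\qquad \partial_\alpha h(\bs w^*,\bs s_\alpha)=af_\alpha .
\end{equation}
To first order, the randomness thus enters \eqref{frozen} through the single variable
\[
W=\sqrt n\,\big[h(\bs w^*,\bs s_{\alpha^*})-h(\bs w^*,\bs s_L)\big]/(af_\alpha).
\]
Its distribution is found in Appendix~\ref{AppB}.

\begin{lemma}\label{L4}
For fixed $L$, over the ensemble of simple graphs, $W$ converges in distribution to a normal variable with mean $t$ and variance $\sigma_L^2\ge\alpha^*(1-\alpha^*)$. Moreover, $\sigma_L^2\to\sigma^2$ as $L\to\infty$.
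\end{lemma}

Below, $o(1)$ denotes terms that vanish in probability, uniformly in $\ell$, when $n\to\infty$ and then $\eta\to0$. Now put $u_\ell=X_\ell-x^*$ and $d_\ell=X_\ell-X_{\ell+1}\ge0$. Expanding \eqref{frozen}, with $F_2$ taken at the critical point, gives
\begin{equation}\label{ric}
d_\ell+F_2(1+O(\eta))d_{\ell-1}=(g+O(\eta))u_\ell^2+f_\alpha(W+o(1))/\sqrt n .
\end{equation}
With probability tending to one, $u_{L+1}$ exceeds a positive constant. By Lemma~\ref{L4}, we may assume that $|W|$ is bounded away from zero and infinity, at an arbitrarily small cost in probability.

If $W<0$, then \eqref{ric} gives $d_\ell\le2gu_\ell^2$. So $u_\ell$ stays positive forever, and the recovery fails by Lemma~\ref{L3}.

If $W>0$, put $v_\ell=(u_\ell+F_2u_{\ell-1})/(1+F_2)$. By \eqref{ric}, $|v_\ell-u_\ell|\le F_2d_{\ell-1}\lesssim u_\ell^2+W/\sqrt n$, and therefore
\[
v_\ell-v_{\ell+1}=(1+o(1))\frac{gv_\ell^2+f_\alpha W/\sqrt n}{1+F_2}.
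\]
The right side changes by a factor $1+o(1)$ over one step. The number of iterations needed to reach $x^*-\eta$ is thus
\[
(1+o(1))\int_{-\infty}^{\infty}\frac{(1+F_2)\,dv}{gv^2+f_\alpha W/\sqrt n}=(1+o(1))\,n^{1/4}\sqrt{\kappa/W}.
\]
Since $f(x)<x$ on $(0,x^*)$, a bounded number of further iterations makes $\beta^{(\ell)}\le\omega$. By Fact~\ref{F2}, another $O(\log n)$ iterations complete the recovery. Up to an event of vanishing probability, recovery within the allowed number of iterations is therefore equivalent to $W>\kappa/\theta^2$. Lemma~\ref{L4} completes the proof. \hfill$\square$

\subsection{The LM Algorithm}\label{LM}
For LM, use $c=\phi(x)$ and $a=b=\phi(x+z)$ in \eqref{DE}. Then $F=\alpha a^q$, $k=\alpha a^{d_v}$ and $F_2\equiv0$. In \eqref{par}, use
\[
p=x,\qquad\lambda=q,\qquad\psi=0,\qquad\chi(i,j)=q(i+\nu j)1_{i\ge1,\,i+j\ge2}.
\]
Lemma~\ref{L1} holds with $F_2=0$, as shown in Appendix~\ref{AppA}.

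There are no pairs. The $A$-step exposes the checks of type $(1,0)$ and verifies every node that is hit. The state is formed from $U$, $U'$ and the $S_{ij}$ with $i\ge1$ and $i+j\ge2$. These $S_{ij}$ are unaffected by $A$- and $C$-steps, so Lemma~\ref{L2} holds. Inclusion-exclusion gives, up to $O(\delta)$,
\[
X_{\ell+1}A_\ell=\alpha A_\ell^{d_v},\quad X_\ell A_\ell=X_\ell\phi(X_\ell+Z_\ell),\quad Z_\ell C_\ell=(1-\alpha)C_\ell^{d_v},\quad Z_{\ell-1}C_\ell=Z_{\ell-1}\phi(X_\ell).
\]
The last two relations yield \eqref{Zerr} by the same induction. Since $X_\ell\le\tilde c_\ell$, we can then replace $Z_\ell$ by $\tilde z_\ell$ in the second relation, and Lemma~\ref{L3} follows.

The four right sides are the nominal forms of $h_1,\dots,h_4$, where $h_4$ now counts the zero sockets on checks with $i\ge1$. To obtain \eqref{frozen}, solve for $C_\ell,Z_\ell,A_\ell,X_{\ell+1}$ in this order. The stated $\lambda$ and $\nu$ again make $\mathcal L$ stationary. The remaining arguments apply with all terms involving $F_2$ or $\psi$ deleted.

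\section{Numerical Results}
For SBB over $(3,6)$ graphs, numerical evaluation of \eqref{DE} and \eqref{par} gives
\[
\alpha^*\approx0.25747,\qquad x^*\approx0.1929,\qquad\sigma\approx0.509,\qquad\kappa\approx4.4 .
\]
The threshold agrees with the value $0.2574$ of \cite{EHBL11}, rather than with the value $0.2591$ obtained there by the method of \cite{ZP11}. These numbers are not used in the proofs. Theorem~\ref{T2} is a limit statement, and we have not determined the next-order correction, which for hypergraph cores is a threshold shift of order $n^{-2/3}$ \cite{DM08}.

\appendices
\section{Proof of Lemma~\ref{L1}}\label{AppA}
The symbols introduced in this appendix are local to it. Let $0<x\le\alpha<1$, $x'=x$ and $y=x+z$. Then $\phi(x)<b<1$ and $\alpha\phi(x)^q<f\le\alpha b^q$. At a fixed point, therefore, $p(x)<x$. The smoothness of $F$ and the signs of $F_1,F_2$ follow from \eqref{DE}. We first show that $f=x$ and $f'=1$ imply $f''<0$. With $D=x\,d/dx$, this amounts to $D^2\log f<0$.

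\emph{Step 1: Properties of $\phi$.} Let
\[
e=D\log\phi=r\Big/\sum_{i=0}^{r-1}(1-x)^{-i},\qquad\tau=-D\log e,\qquad v=\frac{(r-1)x}{1-x},\qquad V=\frac v{1-e}.
\]
The function $e$ is decreasing. Since $1/e$ is a power series with non-negative coefficients, $\tau$ is increasing. Also $\tau=v-1+e=(1-e)(V-1)$. For $c_0=\phi-x\phi'=a(1-e)$, we compute
\[
D\log c_0=eV=V-v,\qquad D^2\log c_0=-eV\Big(V-1-\frac1{1-x}\Big).
\]
Moreover, $1/(eV)=\int_0^1t\big(\frac{1-tx}{1-x}\big)^{r-2}dt$, which is non-decreasing and at least $1/2$. Hence
\begin{equation}\label{Vb}
2\le1+\frac1{1-x}\le V\le v+2,\qquad\tau\ge1-e .
\end{equation}

\emph{Step 2: Relations at a tangency.} Put $s=qe$, $\rho=p/x\in(0,1)$, $m=c/a=1-(1-\rho)e$ and $w=z/y$. Then
\[
\zeta:=D\log z=s[(1-\rho)v+\rho s]/m,\qquad\vartheta:=D\log y=1+w(\zeta-1).
\]
The equation $f=x$ gives $(1-\rho)/\rho=q(b-a)/a\le q(1-a)/a$. As $v(1-a)/a\le e$ and $m\ge\rho$, we get
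\begin{equation}\label{fp}
(1-\rho)(v+s)\le s,\qquad\zeta\le2s^2 .
\end{equation}
The equation $D\log f=1$ reads
\begin{equation}\label{cr}
1=(q-1)(1-\rho)\,e+[1+(q-1)\rho]\,e(y)\vartheta .
\end{equation}
Thus $1/q$ is a convex combination of $e$ and $e(y)\vartheta$.

If $s<1$, then $e(y)\vartheta>e>e(y)$. So $\zeta>1$, and \eqref{fp} gives $s>1/2$ and $\zeta<2$. If $s\ge1$, then $e(y)\vartheta\le e$. In this case $\zeta>1$ as well, because $m=\rho+(1-\rho)(1-e)$ and $v>1-e$.

Finally, $f=p\,[1+q\frac{1-a}a\phi(\frac z{1-x})]$, and $z/(1-x)$ is increasing. Hence $1=D\log f\ge s-rx/(1-x)-e$. By \eqref{Vb}, $s\le v+e+1/(1-x)\le2V-1$.

\emph{Step 3: $D\zeta\le0$.} For positive functions $u_0,u_1$ and $w_1=u_1/(u_0+u_1)$,
\begin{equation}\label{mix}
D^2\log(u_0+u_1)=(1-w_1)D^2\log u_0+w_1D^2\log u_1+w_1(1-w_1)\Big(D\log\frac{u_1}{u_0}\Big)^2 .
\end{equation}
Apply this to $c=c_0+p\phi'$. Here $w_1=\rho e/m$, $D\log(p\phi')=s-v$ and $D^2\log(p\phi')=-s\tau-v/(1-x)$. Since $(1-w_1)eV\ge w_1v$, we obtain
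\[
D^2\log c\le w_1(1-e)\big[(V-s)^2/m-(V-1)(V+s)\big].
\]
Put $T=(1-\rho)e(V+s)$. It suffices to show that $(V-s)^2\le(V-1)(V+s-T)$.

If $s\ge1$, then $|V-s|\le V-1$, so we only need $T\le2\min\{s,V\}$. By \eqref{Vb} and \eqref{fp}, $T\le e(s+2)\le2qe=2s$. If moreover $s>V$, then $q\ge3$, and \eqref{cr} gives $(1-\rho)e\le1/2$. So $T\le3V/2$.

If $1/2<s<1$, then $e\le s/2$, and \eqref{fp} gives $T\le es/(1-e)\le s^2$. Using $V\ge2$,
\[
(V-1)(V+s-s^2)-(V-s)^2=V(3s-1-s^2)-s\ge(2s-1)(2-s)>0 .
\]

\emph{Step 4: $D^2\log f<0$.} By \eqref{mix} and Step 3, $D\vartheta\le w(1-w)(\zeta-1)^2=(\vartheta-1)^2x/z$. We claim that $D\vartheta<\tau(y)\vartheta^2$. If $s<1$, then $D\vartheta\le1/4$, while $\tau(y)\ge1-e>1/2$ and $\vartheta>1$. If $s\ge1$, the claim follows from
\[
\tau(y)\frac zx\ge\tau(y)\log\frac yx\ge\log\frac{e(x)}{e(y)}\ge\log\vartheta>(1-1/\vartheta)^2 .
\]
Hence $D^2\log b=e(y)[D\vartheta-\tau(y)\vartheta^2]<0$. Also $D^2\log a<0$. Now
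\[
\log(f/\alpha)=q\log a+\log\big(q\exp(\log b-\log a)-q+1\big).
\]
On $a\le b$, this is concave and non-decreasing in $(\log a,\log b)$, and strictly increasing in $\log b$. So $D^2\log f<0$.

For LM, we have $\zeta=s$, so $D\zeta<0$. The tangency equation is $qe(y)\vartheta=1$. It forces $s>1$, since $s\le1$ would give $\vartheta\le1$ and $qe(y)<1$. Thus $\vartheta>1$ and $e(y)\vartheta<e$, and Step 4 gives $D^2\log f=qD^2\log b<0$.

\emph{Step 5: The curve of fixed points.} For either algorithm, put $x=\alpha\xi$ and $\Gamma(\xi,\alpha)=f(\alpha\xi)/\alpha$. This function extends continuously to $[0,1]^2$, with $\Gamma(\xi,0)=0$ and $\Gamma(\xi,1)=\phi(\xi)^q$.

At a solution of $\Gamma=\xi>0$ with $0<\alpha<1$, we have $\xi>\phi(x)^q\ge c^q$. Hence $y=\alpha\xi+(1-\alpha)c^q$ satisfies $y<\xi$ and $\partial_\alpha y\ge\xi-c^q>0$. It follows that $\Gamma_\alpha>0$, $\xi<1$ and $\xi<\phi(\xi)^q$. Since $e$ is decreasing, the last inequality defines an interval $(\xi_0,1)$ with $0<\xi_0<1$. On this interval, there is therefore a unique solution $\alpha(\xi)$, and it is smooth. It tends to $1$ at both ends, since any other limit point would be a solution at an endpoint.

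A stationary point of $\alpha(\xi)$ is precisely a point with $f'=1$. There $f_\alpha=\alpha\Gamma_\alpha>0$ and $\alpha''=-\alpha f''/\Gamma_\alpha>0$. So there is exactly one stationary point, the minimum $\alpha^*$. Together with $f(\alpha)<\alpha$, this proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{L4}}\label{AppB}
Here $x,a,z,c,p$ and $\alpha$ denote their critical values. By induction over the finitely many steps, the frequencies of all unit types and mark patterns converge in probability to constants. The limiting clocks decrease strictly from cycle to cycle, so every step exposes $\Theta(n)$ edges.

\emph{Step 1: A single exposure step.} Let $\Sigma=\sum_u\Psi_u$ be a sum of bounded functions of the types and marks of the units, in a pool of size $H$. For a mark $o$, let $\bar\Psi(o)$ be the average, over the sockets of the pool, of the mean of $\Psi_u$ given that this socket of $u$ has mark $o$. All means and variances refer to the independent version. Then $\Sigma-\E\Sigma$ is asymptotically centered normal, with variance
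\begin{equation}\label{var}
\sum_u\operatorname{Var}\Psi_u-H\operatorname{Var}\bar\Psi+o(H).
\end{equation}
This is a standard type of conditional limit theorem, and it can be seen as follows. Draw independent marks, and correct their frequencies by re-marking $O_P(\sqrt H)$ sockets, chosen uniformly among those with over-represented marks. By symmetry, the result has the exact distribution of the step. Only $O_P(1)$ units are changed twice. By the law of large numbers, the corrections change $\Sigma$ by $-\sum_{\rm sockets}(\bar\Psi-\E\bar\Psi)+o_P(\sqrt H)$. The central limit theorem for independent units now gives \eqref{var}.

\emph{Step 2: Values of the units.} At any time, attach to a check of type $(i,j)$ independent variables $I\sim{\rm Bin}(i,x/X)$ and $J\sim{\rm Bin}(j,z/Z)$. Substituting the definition of $\bs s$ into $h$ gives
\begin{equation}\label{hform}
\begin{aligned}
Nh(\bs w^*,\bs s)={}&d_vU(a/A)^{d_v}+\nu d_vU'(c/C)^{d_v}+\sum_{\rm unpaired}\E\chi(I,J)\\
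&+(a/A)^q\sum_{\rm pairs}\E\psi(J)+NG,\\
NG={}&\frac{d_vU(a/A)^{d_v}}{Nxa}\sum_{\rm unpaired}\E[\psi(J)1_{I=1}].
\end{aligned}
\end{equation}
Indeed, moving the clocks to $\bs w^*$ at a fixed state thins the factorial moments. The last term arises from $P_j=Y_j-(d_vU/H)S_{1j}$ and $I-I1_{I\ge2}=1_{I=1}$. The identity also holds for all $\bs w$ near $\bs w^*$.

In any step, at most one of the two factors of $G$ is random. So \eqref{hform} is affine in the random counts. As in Lemma~\ref{L2}, its mean in the independent version of a non-initial step is its previous value. Define the \emph{value} $\Psi$ of a unit as the derivative of \eqref{hform} with respect to the number of units of its type, at the limiting frequencies. The increments of $Nh$ are then conditionally asymptotically normal, with variances \eqref{var}. Since the limiting variances are deterministic, the total is asymptotically normal and the variances add.

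By the stationarity of $\mathcal L$, at the limiting frequencies,
\begin{align*}
\Theta&:=a\partial_ah+G=x\partial_xh+G=(1+\lambda)xa+G,\\
\Theta'&:=c\partial_ch=z\partial_zh=d_v\nu zc .
\end{align*}
Differentiating \eqref{hform} gives two interpretations of $N\Theta$. It is the sum, over the sockets of fresh non-zero nodes and the variable sockets of pairs, of the value of their unit. It is also the sum, over the non-zero check sockets, of the loss of value caused by deleting that socket. The same two interpretations hold for $N\Theta'$ in the zero pool.

\emph{Step 3: The variances telescope.} We claim that the variance of each non-initial step, divided by $N$, tends to the increment of
\[
\mathcal Q=\frac1N\sum_u\Psi_u^2-\frac{\Theta^2}{XA}-\frac{\Theta'^2}{ZC}.
\]
Let the pool shrink from $H_0$ to $H_1$. In an $X$-step, the mean new value of each unit is its old value, so the first term of \eqref{var} is the increment of $\sum\Psi_u^2$. The quantity $\Theta$ is unchanged, and $\bar\Psi({\rm missed})-\bar\Psi({\rm hit})=N\Theta/H_1$. Hence $H_0\operatorname{Var}\bar\Psi=N^2\Theta^2(1/H_1-1/H_0)$, as required. The $Z$- and $C$-steps are the same, with $\Theta'$.

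In an $A$-step, let $\Theta$ change from $\Theta_0$ to $\Theta_1$. The decrease $N(\Theta_0-\Theta_1)$ is the decrease of $NG$, which is the total value of the exposed checks. We have $\bar\Psi({\rm missed})=N\Theta_1/H_1$. For a hit by a given check, $\bar\Psi=(d_vU/H_0)(a/A)^q\E\psi(J)$, with $U$ and $A$ taken before the step. This is exactly the value of that check. The new pairs thus compensate for the decrease of $NG$, and the mean new value of each fresh node or pair is again its old value. Furthermore,
\[
H_0\operatorname{Var}\bar\Psi=\sum_{\text{exposed checks}}\Psi_u^2+N^2\Theta_1^2/H_1-N^2\Theta_0^2/H_0 .
\]
The exposed checks no longer contribute to $\sum\Psi_u^2$ as separate units, so the claim follows.

As $L\to\infty$, the clocks after the $A$-step of cycle $L$ tend to $\bs w^*$, and $G\to0$. The values of the four kinds of units tend to $d_v$, $\nu d_v$, $\chi(i,j)$ and $\psi(j)$. Their frequencies are given by Lemma~\ref{L2}(b) and the formula for $P_j$ in Lemma~\ref{L3}. Hence $\mathcal Q\to Q$.

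\emph{Step 4: The initial randomness.} Evaluate $\Theta$ and $\mathcal Q=\mathcal Q_0$ after the initial step. Let $T=\Theta+\Theta'$ and
\[
R=\alpha(1-\alpha)\Big(\frac\Theta\alpha-\frac{\Theta'}{1-\alpha}\Big)^2=\frac{\Theta^2}\alpha+\frac{\Theta'^2}{1-\alpha}-T^2 .
\]
The variable nodes have values $\Theta/\alpha$ and $\Theta'/(1-\alpha)$, with total $NT/d_v$. The checks have total value $NB$. All values add up to $N(h+G)=NT$, so $B=qT/d_v$. With $S=N^{-1}\sum_{\rm checks}\Psi_u^2$, we have $\mathcal Q_0=S-(q/d_v)(R+T^2)$.

By \eqref{var}, the initial step contributes the normalized variance $S-d_cB^2-R$. It is centered at $h(\bs w^*,\bs s_{\hat\alpha})$, which is affine in $\hat\alpha$ with slope $af_\alpha=(\Theta/\alpha-\Theta'/(1-\alpha))/d_v$. The size of the support thus contributes the normalized variance $R/d_v$. In terms of $W$, it contributes mean $t$ and variance $\alpha(1-\alpha)$. As $L\to\infty$, the total normalized variance tends to
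\[
(Q-\mathcal Q_0)+(S-d_cB^2-R)+R/d_v=Q-(d_c-d_v/q)B^2 .
\]
Dividing by $d_v(af_\alpha)^2$ gives $\sigma^2$.

\emph{Step 5: Simple graphs.} Group the edges by the step in which they were exposed, up to the $A$-step of cycle $L$. The two remaining pools form two more groups. Parallel edges always lie in the same group, and never in the group of an $A$-step. Given the history, the matchings within the other groups are independent and uniform. Their degree frequencies converge in probability to constants. By Fact~\ref{F1}, the conditional probability that the graph is simple converges in probability to a positive constant. Since $W$ is determined by the history, conditioning on simplicity does not change its limit distribution. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{LM05} M. Luby and M. Mitzenmacher, ``Verification-based decoding for packet-based low-density parity-check codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
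\bibitem{SBB06} S. Sarvotham, D. Baron, and R. Baraniuk, ``Sudocodes: Fast measurement and reconstruction of sparse signals,'' in \emph{Proc. IEEE ISIT}, 2006.
\bibitem{ZP12} F. Zhang and H. D. Pfister, ``On the iterative decoding of high-rate LDPC codes with applications in compressed sensing,'' arXiv:0903.2232.
\bibitem{ZP11} F. Zhang and H. D. Pfister, ``Analysis of verification-based decoding on the $q$-ary symmetric channel for large $q$,'' arXiv:0806.3243.
\bibitem{EHBL11} Y. Eftekhari, A. Heidarzadeh, A. H. Banihashemi, and I. Lambadaris, ``Density evolution analysis of node-based verification-based algorithms in compressed sensing,'' arXiv:1102.2928.
\bibitem{EHBL12} Y. Eftekhari, A. Heidarzadeh, A. H. Banihashemi, and I. Lambadaris, extended version of \cite{EHBL11}, arXiv:1104.0224.
\bibitem{RU01} T. Richardson and R. Urbanke, ``The capacity of low-density parity-check codes under message-passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
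\bibitem{KU11} S. B. Korada and R. Urbanke, ``Exchange of limits: Why iterative decoding works,'' arXiv:0802.1327.
\bibitem{CLR21} O. Cooley, J. Lee, and J. B. Ravelomanana, ``Warning Propagation: Stability and subcriticality,'' arXiv:2111.15577.
\bibitem{AMRU09} A. Amraoui, A. Montanari, T. Richardson, and R. Urbanke, ``Finite-length scaling for iteratively decoded LDPC ensembles,'' arXiv:cs/0406050.
\bibitem{AMU07} A. Amraoui, A. Montanari, and R. Urbanke, ``How to find good finite-length codes: From art towards science,'' arXiv:cs/0607064.
\bibitem{NKS10} T. Nozaki, K. Kasai, and K. Sakaniwa, ``Analytical solution of covariance evolution for irregular LDPC codes,'' arXiv:1011.1701.
\bibitem{DM08} A. Dembo and A. Montanari, ``Finite size scaling for the core of large random hypergraphs,'' \emph{Ann. Appl. Probab.}, vol. 18, 2008.
\bibitem{PM80} Y. Pomeau and P. Manneville, ``Intermittent transition to turbulence in dissipative dynamical systems,'' \emph{Commun. Math. Phys.}, vol. 74, 1980.
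\bibitem{JMT14} J. Jiang, M. Mitzenmacher, and J. Thaler, ``Parallel peeling algorithms,'' in \emph{Proc. ACM SPAA}, 2014.
\bibitem{LMSS01} M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman, ``Efficient erasure correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
\bibitem{JL07} S. Janson and M. Luczak, ``A simple solution to the $k$-core problem,'' \emph{Random Struct. Algorithms}, vol. 30, 2007.
\bibitem{M84} B. D. McKay, ``Asymptotics for 0-1 matrices with prescribed line sums,'' in \emph{Enumeration and Design}, Academic Press, 1984.
\bibitem{SS96} M. Sipser and D. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\end{thebibliography}
\end{document}
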